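# The Worst-Case Revenue of Correlation-Aware Affine Maximizer Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Correlation-Aware Affine Maximizer Auction (CA-AMA), introduced by Sun, Xia, Chu and Deng (2026), adds to an affine maximizer a fee that depends on the other bids. Its ex-post individually rational version also lets each bidder opt out. CA-AMA is known to be optimal on some correlated distributions, and we study what it can guarantee on all of them.

For one item and two bidders, we determine its worst-case fraction of the optimal dominant-strategy revenue to three decimal places. The fraction is $0.613$: it lies between $e/(2e-1)\approx 0.6127$ and $0.6133$. The upper bound holds for all lottery menus, weights, boosts and fee functions, while the guarantee needs neither lotteries nor boosts. Against the larger ex-post incentive compatible benchmark, on finitely supported distributions, the two-bidder fraction is exactly $e/(2e-1)$.

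For one item and any $n\ge2$, the fraction of the optimal dominant-strategy revenue lies between $17/32$ and $0.6133$. It falls to exactly $1/2$ if the bidders must have equal weights. For two items and $n$ additive bidders it is at most $1/n$.

## 1 Introduction

Affine Maximizer Auctions (AMAs) are a standard search space for learned auctions, because they are truthful for every choice of parameters (Roberts, 1979; Curry et al., 2023; Duan et al., 2023). Sun et al. (2026) adapt them to correlated bidders by charging each bidder an extra fee computed from the other bids. They construct a single-item distribution on which the resulting CA-AMA is optimal and deterministic AMAs are arbitrarily poor. To obtain ex-post individual rationality, they allow a bidder to decline its outcome.

This leaves open how close CA-AMA comes to the optimum in general. With one item, the opt-out version contains the lookahead auction of Ronen (2001), which makes a conditionally optimal offer to the highest bidder. It therefore earns at least half of the optimal revenue. It also has weights, boosts and an unlimited menu of lotteries, and the next example shows that these can matter.

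**Example 1.1.** There is one item. Bidder 2 has value $1$. Bidder 1 has a value in $[1,H]$, with $\Pr[v_1\ge \pi]=1/\pi$ on this interval.

The lookahead auction earns $1$ here. Offering the price $H$ to bidder 1, and otherwise selling to bidder 2, earns $2-1/H$. A CA-AMA does the same with weights $(1,H)$ and the fee $1-v_1/H$ for bidder 2. However, a distribution can contain many markets at different scales. The fee can recognize which market has occurred, but one weight vector must serve all of them.

We measure the cost of this restriction. First, we show that over many scales every AMA, whatever its menu, behaves like a rule that sees only the ratio of the two bids. We then build distributions in which profiles with almost the same ratio call for opposite winners. They limit CA-AMA to $0.6133$ of the optimal revenue. Conversely, we prove that a weighted second-price auction with fees always earns an $e/(2e-1)$ fraction with two bidders, and a $17/32$ fraction with any number. Finally, we show that with two items there is no guarantee independent of $n$. To our knowledge, the only worst-case bound previously available for this family was the $1/2$ inherited from Ronen.

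Section 2 fixes notation. Section 3 presents the hard distributions, Section 4 the guarantees, and Section 5 the remaining gaps. Related work is in Appendix A, and all proofs are in Appendices B and C.

## 2 Preliminary

There are $n\ge2$ additive bidders with quasi-linear utilities, and $m$ items. The valuation profile $V=(v_1,\dots,v_n)\in[0,1]^{n\times m}$ is drawn from a distribution $\mathcal F$ with arbitrary correlation. We write $V_{-i}$ for the profile without bidder $i$.

### 2.1 Revenue Benchmarks

A mechanism $(g,p)$ maps bids to a feasible randomized allocation and to payments. It is *DSIC* if truthful bidding is optimal at every profile. It is *IR* if truthful utilities are nonnegative on $\operatorname{supp}(\mathcal F)$, and *ex-post IR* if they are nonnegative everywhere. As in Sun et al., $\mathrm{REV}_{\mathcal F}$ denotes the optimal revenue of DSIC and IR mechanisms.

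For finitely supported $\mathcal F$ we also use the *ex-post incentive compatible* benchmark $\mathrm{REV}^{\mathrm{EP}}_{\mathcal F}$. It requires IR, and requires truthful bidding to be optimal only when the true profile lies in the support and the others bid truthfully. Thus $\mathrm{REV}^{\mathrm{EP}}_{\mathcal F}\ge \mathrm{REV}_{\mathcal F}$.

For one item we use the following form of Myerson's (1981) characterization. A nondecreasing function $\xi:[0,1]\to[0,1]$ satisfies $\xi(v)=\Pr[v\in I]$ for the random upper interval $I=\{v:\xi(v)\ge U\}$, where $U$ is uniform on $(0,1)$. Its *Myerson payment* is

$$
v\,\xi(v)-\int_0^v\xi=\mathbb E\big[\inf I\cdot\mathbf 1\{v\in I\}\big].\tag{1}
$$

In a DSIC and ex-post IR mechanism, each bidder's allocation is nondecreasing in its own bid, and its payment is at most (1).

### 2.2 CA-AMA with Opt-Out

An AMA has a finite menu $A_1,\dots,A_S$ of randomized allocations, weights $w_i>0$ and boosts $\lambda_k$. Its allocation $g^{\mathrm{AMA}}(V)$ is a menu entry attaining the first maximum in

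$$
\Phi(V)=\max_k\Big(\sum_i w_i\,v_i\cdot(A_k)_i+\lambda_k\Big)-\max_k\lambda_k .
$$

Its payments give bidder $i$ the utility

$$
u_i^{\mathrm{AMA}}(V)=\frac{\Phi(V)-\Phi(0,V_{-i})}{w_i}.\tag{2}
$$

We regard $\Phi$ as a function on the whole nonnegative orthant. It is convex and nondecreasing, $\Phi(0)=0$, and $(w_i\,g_i^{\mathrm{AMA}}(V))_i$ is a subgradient at $V$.

**Definition 2.1 (Sun et al., 2026).** An *opt-out CA-AMA* consists of an AMA and measurable fees $p_i^{\mathrm{Cor}}(V_{-i})$. If $u_i^{\mathrm{AMA}}(V)\ge p_i^{\mathrm{Cor}}(V_{-i})$, bidder $i$ receives its AMA allocation and pays its AMA payment plus the fee. Otherwise it receives nothing and pays nothing.

Such a mechanism is DSIC and ex-post IR. Let $\mathrm{REV}^{\mathrm{O}}_{\mathcal F}$ be the supremum of its revenue over all parameters, including the menu size.

A CA-AMA that is already IR never triggers the opt-out on the support. Our upper bounds therefore also apply to the IR-constrained problem (CA-AMA-OPT) of Sun et al. They hold for every tie-breaking rule. Our guarantees break ties in favor of the bidder with the smaller index.

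Throughout, $\rho^*=e/(2e-1)$.

## 3 Limits of CA-AMA

We first treat equal weights, then arbitrary parameters, and then two items. The proofs are in Appendix B.

### 3.1 Equal Weights Do Not Improve on Lookahead

**Proposition 3.1.** *For one item, any $n\ge2$ and any $\epsilon>0$, there is a finitely supported $\mathcal F$ on which every opt-out CA-AMA with equal weights earns at most $(1/2+\epsilon)\,\mathrm{REV}_{\mathcal F}$.*

The distribution repeats a discrete version of Example 1.1 at many scales. Together with Ronen's guarantee, the proposition shows that the equal-weight ratio is exactly $1/2$. Lotteries and boosts alone add nothing in the worst case.

### 3.2 CA-AMA Fails in Certain Distributions

**Theorem 3.2.** *For one item and any $n\ge 2$:*

1. *There is a finitely supported $\mathcal F$ with $\mathrm{REV}^{\mathrm O}_{\mathcal F}\le0.6133\cdot\mathrm{REV}_{\mathcal F}$.*
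2. *For every $\epsilon>0$, there is a finitely supported $\mathcal F$ with $\mathrm{REV}^{\mathrm O}_{\mathcal F}\le(\rho^*+\epsilon)\,\mathrm{REV}^{\mathrm{EP}}_{\mathcal F}$.*

The support of each distribution is arranged as a forest. Every profile has an *owner*, from whom the benchmark collects the full value. The children of a profile are obtained by lowering the owner's value, and they belong to the other bidder. Their probabilities are small enough that reducing the owner's price gains essentially nothing.

We balance the forest so that, at every bid ratio other than those of the roots, the two bidders own equal amounts of revenue. An AMA then loses half of that revenue.

The two parts differ because a DSIC benchmark must remain feasible when the bids lie outside the support. This restricts the shape of the forest, at a cost of less than $0.0006$ in our bound.

### 3.3 Extension to Multi-Item Auctions

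Sun et al. observe that their example of an optimal CA-AMA extends to several items. The single-item guarantees of Section 4 do not extend.

**Theorem 3.3.** *For two items, any $n\ge2$ and any $\epsilon>0$, there is a distribution $\mathcal F$ with $\mathrm{REV}^{\mathrm O}_{\mathcal F}\le(1/n+\epsilon)\,\mathrm{REV}_{\mathcal F}$.*

Here one random bidder is active, and the other bids jointly encode the scale of its values. The fee can read this code, but it earns no more than a price on the grand bundle. The AMA can use the code only when the active bidder has the smallest weight.

## 4 Revenue Guarantees of CA-AMA

This section concerns one item. We reduce a revenue guarantee to an inequality that does not involve $\mathcal F$, and then solve that inequality. The proofs are in Appendix C.

### 4.1 A Distribution-Free Certificate

The *weighted second-price auction* with weights $w$ selects a bidder maximizing $w_iv_i$. It is the deterministic AMA with zero boosts.

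**Lemma 4.1.** *Fix a distribution over weight vectors, and let $x_i(V)$ be the probability that bidder $i$ is selected. Let $y_i(V)\in[0,x_i(V)]$ be measurable and nondecreasing in $v_i$. Let $q_i$ be its Myerson payment, and put $q=\sum_iq_i$. Suppose that, for some $\rho>0$,*

$$
x_i(V)-y_i(V)+\frac{q(V)}{v_i}\ge\rho\qquad\text{whenever }v_i>0.\tag{3}
$$

*Then, for every $\mathcal F$, the supremum revenue of weighted second-price auctions with fees and opt-out is at least $\rho\,\mathrm{REV}_{\mathcal F}$. For finitely supported $\mathcal F$ it is at least $\rho\,\mathrm{REV}^{\mathrm{EP}}_{\mathcal F}$.*

The share $y_i$ is sold at prices that ignore the distribution. The remaining share $x_i-y_i$ is kept for imitating the optimal auction. Inequality (3) says that the two sources of revenue together suffice, whichever bidder the optimal auction serves.

### 4.2 Theoretical Characterizations

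**Theorem 4.2.** *For one item, the conclusions of Lemma 4.1 hold with $\rho=\rho^*$ when $n=2$, and with $\rho=17/32$ for every $n\ge2$.*

Combining Theorems 3.2 and 4.2 gives our main conclusion. All infima below are over distributions with a positive benchmark.

**Corollary 4.3.** *For one item and two bidders,*

$$
\frac e{2e-1}\le\inf_{\mathcal F}\frac{\mathrm{REV}^{\mathrm O}_{\mathcal F}}{\mathrm{REV}_{\mathcal F}}\le0.6133,
\qquad
\inf_{\mathcal F\text{ finitely supported}}\frac{\mathrm{REV}^{\mathrm O}_{\mathcal F}}{\mathrm{REV}^{\mathrm{EP}}_{\mathcal F}}=\frac e{2e-1}.
$$

*For one item and $n\ge3$, both infima lie in $[17/32,\,0.6133]$. All these statements remain true when only deterministic AMAs with zero boosts are allowed.*

With two bidders and one item, unlimited lottery menus and boosts thus improve the worst-case ratio by less than $0.001$. Unequal weights improve it by more than $0.11$.

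## 5 Conclusion

For one item, opt-out CA-AMA has a strictly better guarantee than the lookahead auction. However, no menu size, fee network or training procedure can raise that guarantee above $0.6133$. For two items the guarantee is at most $1/n$.

We have not found the exact two-bidder constant against the DSIC benchmark, and the single-item gap for $n\ge3$ is larger. Our hard distributions also use widely separated scales and information carried by the fine digits of bids. They do not rule out better guarantees for smooth distributions.

## Impact Statement

This work is theoretical. It identifies revenue losses that are caused by the choice of mechanism family and that better optimization cannot remove.

## Appendix A Detailed Related Work

### A.1 Affine Maximizers and Fees

Curry et al. (2023) and Duan et al. (2023) learn AMAs with lottery menus. Fees that depend on the other bids were added to VCG by Yao (2015) for independent bidders, and related payments appear in the side-information framework of Balcan et al. (2023). The mechanism family studied here, including the opt-out step, is due to Sun et al. (2026). They give no approximation ratio for it over general distributions.

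### A.2 Auctions with Bidder Correlations

Ronen (2001) proves the $1/2$ guarantee of the lookahead auction, and Example 1.1 is the standard tight example. Chawla et al. (2014) view that auction as VCG with lazy conditional reserves and extend it to matroids.

The closest negative result is that of Feldman et al. (2022). They show that adding pooling to the lookahead auction does not beat $1/2$ for two correlated bidders, using a multi-scale distribution in which one bid encodes information about the other. Proposition 3.1 reaches the same conclusion for all equal-weight lottery AMAs with fees. By Theorem 4.2, it fails once weights may differ.

Dobzinski et al. (2011) and Chen et al. (2011) analyze the $k$-lookahead auction, which runs an unrestricted optimal auction among the top $k$ bidders. Their ratios exceed $17/32$, so our guarantees concern the expressiveness of CA-AMA and are not better general approximation algorithms. Lemma 4.1 borrows their idea of mixing the optimal auction with prices based on rival bids. Random markups of the second bid are also used by Fu et al. (2015).

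The noncrossing condition in Appendix B.2 is the two-bidder feasibility condition of Papadimitriou and Pierrakos (2011). Placing instances at separated scales, with inversely proportional probabilities, follows Briest et al. (2010) and Hart and Nisan (2019). Theorem 3.3 combines a theorem of Hart and Nisan with standard additive secret sharing.

## Appendix B Omitted Proofs in Section 3

In B.1–B.4 there is one item, and bidders $3,\dots,n$ always have value zero. They contribute no revenue, and we suppress their coordinates. Dividing all weights and boosts by a constant, we assume $\max(w_1,w_2)=1$.

### B.1 Averaging over Scales

For $\kappa\in(0,1)$ and an integer $T\geq 1$, define

$$
\bar\Phi(V)=\frac1T\sum_{t=0}^{T-1}\kappa^{-t}\Phi(\kappa^tV),\qquad
\bar g(V)=\frac1T\sum_{t=0}^{T-1}g^{\mathrm{AMA}}(\kappa^tV).
$$

The function $\bar\Phi$ is convex and nondecreasing, with subgradient $(w_1\bar g_1,w_2\bar g_2)$. Also $\bar g_1+\bar g_2\le1$.

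**Lemma B.1.** *The following hold, with constants that depend on $V,V',\alpha,\kappa$ but not on the AMA.*

1. *For $\alpha>0$, $\ \bar\Phi(\alpha V)=\alpha\bar\Phi(V)+O(1/T)$.*
2. *If $V,V'$ are positive profiles with $v_1/v_2<v_1'/v_2'$, then $\bar g_1(V)+\bar g_2(V')\le1+O(1/T)$.*

*Proof.* Since $\Phi$ is convex and $\Phi(0)=0$, the function $\psi(s)=\Phi(sV)/s$ is nondecreasing. Its values lie in $[0,v_1+v_2]$. We have

$$
\frac{\bar\Phi(\alpha V)}\alpha-\bar\Phi(V)=\frac1T\sum_t\big(\psi(\alpha\kappa^t)-\psi(\kappa^t)\big).
$$

Each positive number lies in at most $1+|\ln\alpha/\ln\kappa|$ of the intervals with endpoints $\kappa^t$ and $\alpha\kappa^t$. The absolute value of the sum is at most this number times $v_1+v_2$. This proves part 1.

Part 2 is symmetric under exchanging both the bidders and the profiles, so assume $w_1=1$. Put $\alpha=v_2'/v_2$ and write $V''=V'/\alpha=(v_1+\Delta,v_2)$, where $\Delta>0$. The subgradient inequalities at $V$ and at $V'=\alpha V''$ give

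$$
\Delta\,\bar g_1(V)\le\bar\Phi(V'')-\bar\Phi(V),\qquad
\alpha\Delta\,\bar g_1(V')\ge\bar\Phi(\alpha V'')-\bar\Phi(\alpha V).
$$

By part 1, $\bar g_1(V)\le\bar g_1(V')+O(1/T)\le1-\bar g_2(V')+O(1/T)$. ∎

### B.2 From Forests to Distributions

Fix an integer $N$, and let

$$
\mathcal R=\{k/N:1\le k\le N\}\cup\{N/k:1\le k<N\}.
$$

Consider a finite rooted forest in which each node $a$ has a *size* $W_a>0$ and a *ratio* $r_a$. Roots have ratio $\infty$ and total size $1$. All other ratios lie in $\mathcal R$. The forest is *admissible* if, for every node $a$ and every child $b$ of $a$,

$$
\sum_{\substack{b'\text{ child of }a\\ r_{b'}\le r_b}}W_{b'}\le W_a\Big(r_b-\frac1{r_a}\Big).\tag{4}
$$

In particular, $r_ar_b>1$. Let $W(r)$ be the total size of the nodes of ratio $r$, and define

$$
\mathrm{val}=\frac{2+\sum_{r\in\mathcal R}\max\{W(r),W(1/r)\}}{2+2\sum_{r\in\mathcal R}W(r)}.
$$

**Embedding a tree.** Fix a small $\eta>0$ and put $H=N/\eta$. Choose bidder 1 or 2 as the owner of the root, and let owners alternate along edges. Node $a$ receives a profile $V^a$ in which its owner has value $o_a$ and the other bidder has value $c_a$. At the root, $c_a>0$ is arbitrary and $o_a=Hc_a$. For a child $b$ of $a$, set

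$$
o_b=c_a,\qquad c_b=(1+\eta_b)\,c_a/r_b .
$$

The numbers $\eta_b\in(0,\eta)$ are chosen so that all the values $c_a$, together with the root's value $o_a$, are distinct.

For sufficiently small $\eta$, the embedding has two further properties:

- $c_b<o_a$ for each child $b$ of $a$;
- among siblings, a strictly larger ratio gives a strictly smaller $c_b$.

Call an embedded tree *noncrossing* if there are no nodes $a$ and $b$, owned by bidders 1 and 2 respectively, with

$$
v_1^a\le v_1^b\quad\text{and}\quad v_2^b\le v_2^a.\tag{5}
$$

**The distribution.** Embed each tree twice, once with each bidder owning the root. Rescale these copies so that their values occupy pairwise disjoint intervals of $(0,1]$. Call the result the *base copy*.

Choose $\kappa$ smaller than every value in the base copy, and take its multiples by $\kappa^t$ for $0\le t<T$. Give each resulting profile a mass equal to its node's size divided by its owner's value. Normalizing these masses gives $\mathcal F$. We compute revenues with the unnormalized masses, which does not affect their ratios.

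**Lemma B.2.** *Fix an admissible forest and $\epsilon>0$. For sufficiently small $\eta$, and then sufficiently large $T$,*

$$
\mathrm{REV}^{\mathrm O}_{\mathcal F}\le(\mathrm{val}+\epsilon)\,\mathrm{REV}^{\mathrm{EP}}_{\mathcal F}.
$$

*If the embedded trees are noncrossing, the same holds with $\mathrm{REV}_{\mathcal F}$ on the right.*

*Proof.* A *line* of bidder $i$ is the set of support profiles with a given value of the other bidder. By the choice of distinct values, there are two kinds of lines:

- a node owned by $i$ together with its children, where that node has the largest value of $v_i$;
- a single root owned by the other bidder.

*Part 1: The benchmarks.* At each support profile, sell to its owner at the owner's value, and sell nothing elsewhere. Truthful utilities are zero. A bidder who deviates from a support profile can win only by reporting the largest value on its line, and then pays that value. Hence the mechanism is ex-post incentive compatible. Its revenue is

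$$
T\Big(2+2\sum_{r\in\mathcal R}W(r)\Big).\tag{6}
$$

For a DSIC mechanism, offer the owner of each node $a$ the price $o_a$ whenever the other bidder bids $c_a$, and make no other offers. Both bidders can accept at the same bid profile only if some pair of nodes satisfies (5). Nodes in different embedded trees never do, because their values occupy disjoint intervals. So if each tree is noncrossing, this mechanism is feasible, DSIC and ex-post IR. It also earns (6).

*Part 2: Revenue on a line.* Consider the line of a node $a$ with owner $i$. Posting the price $o_a$ earns $W_a$.

Now let $b$ be a child of $a$. If $a$ is not a root, (4) shows that the mass with $v_i\ge c_b$ is at most

$$
\frac{W_a}{c_a}\Big(\frac{1+\eta}{r_a}+r_b-\frac1{r_a}\Big)\le(1+\eta)\frac{W_ar_b}{c_a}.
$$

If $a$ is a root, that mass is at most $(W_a/c_a)(1/H+r_b)$. This obeys the same bound, since $1/H\le\eta r_b$. Therefore no posted price earns more than $(1+\eta)^2W_a$ on the line.

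In the representation (1), a random interval earns revenue on the line only if it contains $o_a$. For an opt-out CA-AMA, this has probability at most $g_i^{\mathrm{AMA}}(V^a)$. So bidder $i$ pays at most $(1+\eta)^2W_a\,g_i^{\mathrm{AMA}}(V^a)$ on the line.

A line of the second kind yields at most $W_ac_a/o_a\le\eta W_a$. Write $\bar g_a$ for the owner's coordinate of $\bar g(V^a)$. Summing over all lines,

$$
\frac{\text{revenue}}T\le(1+\eta)^2\sum_{a\text{ in the base copy}}W_a\bar g_a+2\eta.\tag{7}
$$

*Part 3: Pairing opposite owners.* Let $a$ be owned by bidder 1 with ratio $r\in\mathcal R$. Let $b$ be owned by bidder 2 with ratio $1/r$. Then

$$
v_1^a/v_2^a<r<v_1^b/v_2^b,
$$

so Lemma B.1 gives $\bar g_a+\bar g_b\le1+O(1/T)$. The base copy is finite, so the constant is uniform over these pairs and over all AMAs.

Take the largest $\bar g_a$ in the first group and the largest $\bar g_b$ in the second. It follows that the two groups contribute at most

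$$
\max\{W(r),W(1/r)\}\,\big(1+O(1/T)\big)
$$

to the sum in (7). The roots contribute at most $2$. Summing over $r$ and dividing by (6) proves the lemma. ∎

**A sufficient condition for admissibility.** The *standard leaves* of a node of size $W$ and ratio $r>1$ are children of size $W/N$, one for each ratio $l/N\in(1/r,1]$. They satisfy (4) with equality.

For $1\le k<N$, put

$$
\delta_k=\frac Nk-\frac N{k+1}\ge\frac1N .
$$

Condition (4) remains true if the node also has at most one child of each ratio $N/k$, of size at most $W\delta_k$. This is because $\sum_{j=k}^{N-1}\delta_j=N/k-1$.

### B.3 Proof of Proposition 3.1

Take one root with its $N$ standard leaves. This tree is noncrossing, because the root's owner has a strictly smaller value at every leaf. By (6), $\mathrm{REV}_{\mathcal F}\ge4T$.

Let $w_1=w_2=1$, and consider the copy whose root $(o,c)$ is owned by bidder 1. The function $f(s)=\bar\Phi(1,s)$ is convex and nondecreasing, and $f(s)\le\max(1,s)$. At the root,

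$$
o\,\bar g_1(o,c)\le\bar\Phi(2o,c)-\bar\Phi(o,c)\le\bar\Phi(2o,0)+c-\bar\Phi(o,0).
$$

By Lemma B.1, $\bar g_1(o,c)\le f(0)+1/H+O(1/T)$.

The leaf $b$ of ratio $l/N$ has profile $c_b\cdot(1,s)$ for some $s<l/N$. Increase its second coordinate by $c_b/N$. The subgradient inequality, Lemma B.1 and the convexity of $f$ give

$$
\frac{\bar g_b}N\le f\Big(s+\frac1N\Big)-f(s)+O(1/T)\le f\Big(\frac{l+1}N\Big)-f\Big(\frac lN\Big)+O(1/T).
$$

These bounds telescope. Since $f(0)\le f(1/N)$, this copy contributes at most $1+1/N+1/H+O(1/T)$ to the sum in (7). The other copy obeys the same bound. Taking $N$ large, then $\eta$ small, and then $T$ large finishes the proof. ∎

### B.4 Proof of Theorem 3.2

We begin with the second part, whose forest is simpler.

**The second part.** Put $\Lambda_k=(1+1/N)^{k-1}/N$, so that $N\Lambda_k=1+\sum_{l<k}\Lambda_l$.

Start with one root and fix a depth $D$. Expand every node of ratio greater than $1$ at depth less than $D$. An expanded node of size $W$ receives its standard leaves and, for each $k<N$, a child of ratio $N/k$ and size

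$$
\frac{W\Lambda_k}{N\Lambda_N}\le\frac WN\le W\delta_k .
$$

The tree is therefore admissible.

The nodes of ratio greater than $1$ at depth $d$ have total size $(1-1/(N\Lambda_N))^d$. As $D\to\infty$, the total size of the expanded nodes tends to $N\Lambda_N$, and that of the unexpanded nodes of ratio greater than $1$ tends to zero. Hence

$$
W(N/k)\to\Lambda_k,\qquad W(l/N)\to\frac1N\Big(1+\sum_{k<l}\Lambda_k\Big)=\Lambda_l .
$$

As $N\to\infty$, we have $\sum_k\Lambda_k\to e-1$ and $\Lambda_N\to0$. Thus $\mathrm{val}$ tends to

$$
\frac{2+2(e-1)}{2+4(e-1)}=\rho^*,
$$

and Lemma B.2 applies.

**The first part.** Let $N=3K$ be large, and put $B=(1+1/N)^K$. Define recursively

$$
\Lambda_k=\frac1N\Big(1+\sum_{l<k}\omega_l\Big)\quad(k\le N),\qquad
\omega_k=\min\{\Lambda_k,\,B\delta_k\}\quad(k<N).
$$

Always $N\Lambda_k\le(1+1/N)^{k-1}$. For $k\le K$ this gives $\Lambda_k\le B/N\le B\delta_k$. Hence $\omega_k=\Lambda_k$ for $k\le K$, and $\sum_{k\le K}\omega_k=B-1$.

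Put $\Omega=\sum_{K<k<N}\omega_k$. Then $B+\Omega=N\Lambda_N<e$.

Build the forest in four steps, omitting nodes of size zero.

1. For each $k\le K$, create a root of size $\omega_k/(B-1)$. Give it one *trunk* child, of ratio $N/k$ and size $\omega_k$. The roots have total size $1$, and roots and trunks together have total size $B$.
2. Give each root or trunk of size $W$ a *branch* child of ratio $N/k$ and size $W\omega_k/B$, for every $K<k<N$. The branches have total size $\Omega$.
3. Give each branch of size $W$ a leaf of ratio $N/k$ and size $W(\Lambda_k-\omega_k)/\Omega$, for every $K<k<N$.
4. Give every root, trunk and branch its standard leaves.

*Admissibility.* The children in step 2 have size at most $W\delta_k$. So do those in step 3, because

$$
\Lambda_k\le\frac{B+\Omega}N\le(B+\Omega)\delta_k
\quad\Longrightarrow\quad
\Lambda_k-\omega_k\le\Omega\delta_k .
$$

It remains to check (4) when $b$ is a trunk. The trunk has the strictly largest ratio among the children of its root, and that ratio is at least $3$. If the root has size $W$, its children have total size

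$$
W\big(1+\Omega/B+(B-1)\big)\le W(B+\Omega)<3W .
$$

So (4) holds.

*Noncrossing.* By symmetry, let bidder 2 own the root, whose profile is $(c,o)$. Let $c^*$ be bidder 2's value at the trunk. The tree has depth at most three, and its profiles are as follows.

| Depth | Owner | Profile |
|---|---|---|
| 0 | 2 | $v_1=c$ and $v_2=o$ |
| 1 | 1 | $v_1=c$ and $c^*\le v_2<o$ |
| 2 | 2 | $v_1<c$ and $v_2\ge c^*$ |
| 3 | 1 | $v_2<c^*$ |

The last row holds because every node at depth three is a child of a branch of the trunk, and these branches have $v_2=c^*$.

A node at depth one fails the second inequality of (5) against the root, and fails the first against depth two. A node at depth three fails the second inequality against both. Hence the tree is noncrossing.

*The value.* By construction, $W(N/k)=\Lambda_k$ for $k<N$, and $W(k/N)=\Lambda_k$ for $k\le N$.

The sequence $\Lambda_k$ increases, while $B\delta_k$ decreases. Let $k_0$ be the first index with $\Lambda_{k_0}>B\delta_{k_0}$. Then

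$$
N\Lambda_k=
\begin{cases}
(1+1/N)^{k-1},&k\le k_0,\\[2pt]
N\Lambda_{k_0}+B\,(N/k_0-N/k),&k\ge k_0.
\end{cases}
$$

As $N\to\infty$, we have $B\to e^{1/3}$ and $k_0/N\to\tau$, where $\tau=0.79419\ldots$ solves $\tau^2e^\tau=e^{1/3}$. Therefore $\sum_k\Lambda_k$ tends to

$$
\begin{aligned}
J&=\int_0^\tau e^s\,ds+\int_\tau^1\Big(e^\tau+e^{1/3}\Big(\frac1\tau-\frac1s\Big)\Big)ds\\
&=(2-\tau)e^\tau-1+e^{1/3}\Big(\frac1\tau-1+\ln\tau\Big)\approx1.7081 .
\end{aligned}
$$

It follows that $\mathrm{val}\to(1+J)/(1+2J)\approx0.61322<0.6133$. Lemma B.2 completes the proof. ∎

### B.5 Proof of Theorem 3.3

For a single additive buyer with random valuation $X$, let $\mathrm{Rev}(X)$ be the optimal revenue. Let $\mathrm{BRev}(X)$ be the optimal revenue from a price on the grand bundle. Hart and Nisan (2019, Theorem A) show that for every $\epsilon'>0$ there is an $X$ with values in $[0,1]^2$ such that

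$$
\mathrm{BRev}(X)<\epsilon'\,\mathrm{Rev}(X).
$$

Fix such an $X$ and a small $\delta>0$. Take a closed menu with nonnegative prices that earns at least $\mathrm{Rev}(X)-\delta$. Delete every entry priced below $\delta$, keeping only the option to buy nothing. Types that chose a surviving entry can still choose it. The resulting menu $M$ therefore earns at least $\mathrm{Rev}(X)-2\delta$.

**The distribution.** Fix an integer $T$ and $0<\eta<2^{-T}\delta$. Choose an active bidder $i$ uniformly. Each $j\ne i$ independently draws a uniform $\sigma_j\in\{0,\dots,T-1\}$ and has the *code* valuation $(\eta(1+\sigma_j)/T,\,0)$.

Put $t=\sum_{j\ne i}\sigma_j\bmod T$. The active bidder has valuation $2^{t-T}X$ with probability $2^{-t}$, and valuation $0$ otherwise. Here $X$ is independent of everything else.

**Part 1: The benchmark.** Whenever all rivals of a bidder submit codes, decode $t$ and offer that bidder the menu $M$, with prices multiplied by $2^{t-T}$. Make no other offers.

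A bidder who submits a code cannot afford any nonzero entry. So if some bidder buys, its bid is not a code, and nobody else receives an offer. The mechanism is thus feasible, DSIC and ex-post IR, and

$$
\mathrm{REV}_{\mathcal F}\ge2^{-T}\big(\mathrm{Rev}(X)-2\delta\big).
$$

**Part 2: CA-AMA.** Fix an opt-out CA-AMA and a bidder $i_0$ of minimum weight. Inactive bidders pay at most $\eta$ each.

Suppose $i_0$ is active. Given the other bids, it faces a truthful and individually rational single-buyer mechanism. It therefore pays at most $2^{-T}\mathrm{Rev}(X)$ in expectation.

Now suppose $i\ne i_0$ is active. Given the other bids, its fee is fixed, and is paid only if its value for the grand bundle is at least the fee. Fees therefore earn at most $2^{-T}\mathrm{BRev}(X)$.

To bound its AMA payment, which is nonnegative, condition on all codes except that of $i_0$. Then $t$ is still uniform. Let $u(v)$ be bidder $i$'s AMA utility at valuation $v$, and let $u_0(v)$ be this utility when $i_0$ bids zero instead. The function $u_0$ does not depend on $t$. By (2),

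$$
|u-u_0|\le\eta\,w_{i_0}/w_i\le\eta .
$$

Since $g_i^{\mathrm{AMA}}$ is a subgradient of $u$, the AMA payment at $v$ is

$$
v\cdot g_i^{\mathrm{AMA}}-u(v)\le u(2v)-2u(v)\le u_0(2v)-2u_0(v)+3\eta .
$$

For each realization of $X$, the average over $t$ telescopes:

$$
\frac1T\sum_{t=0}^{T-1}2^{-t}\Big(u_0(2^{t+1-T}X)-2u_0(2^{t-T}X)\Big)
=\frac2T\Big(2^{-T}u_0(X)-u_0(2^{-T}X)\Big)\le\frac4T\,2^{-T}.
$$

The last step uses $0\le u_0\le2$ on $[0,1]^2$. Adding the contributions gives

$$
\mathrm{REV}^{\mathrm O}_{\mathcal F}\le2^{-T}\Big(\frac{\mathrm{Rev}(X)}n+\mathrm{BRev}(X)+\frac4T\Big)+(n+3)\eta .
$$

Choose $\epsilon'$ small, then $\delta$ small and $T$ large, and finally $\eta$ small. ∎

## Appendix C Omitted Proofs in Section 4

### C.1 Proof of Lemma 4.1

Let $(g,p)$ be a mechanism allowed by either benchmark.

**Part 1: Monotone extension.** We claim that there are functions $\hat g_i\in[0,1]$, nondecreasing in $v_i$, with Myerson payments $\hat p_i$, such that $\hat g_i=g_i$ and $\hat p_i\ge p_i$ on the support.

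For a DSIC and IR mechanism, let bidders with negative utility opt out. This changes nothing on the support and gives a DSIC, ex-post IR mechanism. Its allocation serves as $\hat g$.

For the other benchmark, fix $V_{-i}$, and let $a_1<\dots<a_L$ be the values of bidder $i$ that complete it to a support profile. The incentive constraints make $g_i(a_l)$ nondecreasing in $l$. They also give, for the truthful utility $u$,

$$
u(a_1)\ge0,\qquad u(a_{l+1})\ge u(a_l)+(a_{l+1}-a_l)\,g_i(a_l).
$$

Let $\hat g_i$ be the right-continuous step function that agrees with $g_i$ at these points, jumps only there, and vanishes below $a_1$. Then $u(a_l)\ge\int_0^{a_l}\hat g_i$, which gives $\hat p_i\ge p_i$.

**Part 2: An allocation below $x$.** Define

$$
\xi_i=(1-\hat g_i)\,y_i+\hat g_i\,x_i\le x_i .
$$

Fix $V_{-i}$. Represent $\hat g_i$ by a random upper interval $I$ as in (1), and let $t=\inf I$. Then $\xi_i$ is the average of the rules that equal $y_i$ outside $I$ and $x_i$ inside $I$. Each such rule is nondecreasing, so $\xi_i$ is too.

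If $v_i\notin I$, the Myerson payment of this rule is $q_i$. If $v_i\in I$ and $v_i>0$, it is

$$
\begin{aligned}
v_ix_i(v_i)-\int_0^ty_i-\int_t^{v_i}x_i
&\ge t\,x_i(v_i)-\frac t{v_i}\int_0^{v_i}y_i\\
&=t\Big(x_i(v_i)-y_i(v_i)+\frac{q_i}{v_i}\Big)\\
&\ge\rho t-(q-q_i).
\end{aligned}
$$

The first inequality uses the monotonicity of $x_i$ and $y_i$. The last uses (3), $t\le v_i$ and $q\ge q_i$. The final bound also holds when $v_i=0\in I$, since then $t=0$.

Averaging over $I$, the Myerson payment of $\xi_i$ is at least $q_i+\rho\hat p_i-\hat g_iq$. On the support we have $\sum_i\hat g_i\le1$. Hence these payments sum to at least $\rho\sum_ip_i$ there.

**Part 3: Implementation by fees.** Fix $i$ and $V_{-i}$. For an upper interval $I\subseteq[0,1]$, define

$$
R(I)=\sup_{\pi\ge\inf I}\ \pi\cdot\Pr[v_i\in I,\ v_i\ge\pi\mid V_{-i}],\qquad R(\emptyset)=0 .
$$

The function $R$ is nondecreasing under inclusion.

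Under weights $w$, let $I_w$ be the set of bids with which bidder $i$ is selected. When selected, its AMA payment is $\inf I_w$. So the supremum revenue from bidder $i$ over nonnegative fees is $R(I_w)$. Rational fees approach this supremum, so nearly optimal fees can be chosen measurably in $V_{-i}$.

Represent $\xi_i$ by a random upper interval $I'$. By (1), its expected Myerson payment is at most $\mathbb E R(I')$. For every $v$,

$$
\Pr[v\in I']=\xi_i(v)\le x_i(v)=\Pr[v\in I_w].
$$

Upper intervals are totally ordered by inclusion. This inequality and its one-sided limits in $v$ therefore say that $I_w$ stochastically dominates $I'$. Hence $\mathbb ER(I')\le\mathbb ER(I_w)$.

Average over $V_{-i}$ and sum over $i$. By Part 2, the revenue with optimized fees, averaged over $w$, is at least $\rho\,\mathbb E\sum_ip_i$. The supremum over $w$ is at least this average. ∎

### C.2 Proof of Theorem 4.2

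Rank the bidders by value, breaking ties by index. In this proof, subscripts denote ranks, so $v_1\ge v_2\ge\cdots$. We use the convention $0/0=0$ and put $s=v_2/v_1$.

**Part 1: Two bidders.** Let $\rho=\rho^*$, so that $2\rho-\rho/e=1$.

With probability $\rho/e$, use equal weights. Otherwise, one bidder has weight $1$ and the other has weight $z\in(0,1)$. For each choice of the lighter bidder, $z$ has density $\rho e^{-z}$. The total probability is $\rho/e+2\rho(1-1/e)=1$.

Up to a null event, the lower bidder is selected exactly when the higher bidder has a weight $z<s$. Therefore

$$
x_2=\rho(1-e^{-s}),\qquad x_1=1-x_2 .
$$

Set

$$
y_2=0,\qquad y_1=\rho\big((1+s)e^{-s}-1/e\big).
$$

The function $(1+s)e^{-s}$ decreases from $1$ to $2/e$ on $[0,1]$. So each bidder's $y$ is nonnegative and nondecreasing in its own value.

Differentiating in $v_1$ verifies that $\int_{v_2}^{v_1}y_1=\rho v_1(e^{-s}-1/e)$. Consequently

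$$
q=\rho v_2e^{-s},\qquad x_1-y_1=\rho(1-se^{-s})\ge0 .
$$

Both instances of (3) hold with equality:

$$
x_1-y_1+\frac q{v_1}=\rho,\qquad x_2-y_2+\frac q{v_2}=\rho .
$$

**Part 2: Any number of bidders.** Let $\rho=17/32$. Draw $z$ uniformly from $(0,1)$. Give each bidder, independently, weight $1$ or weight $z$ with equal probability.

Up to a null event, the bidder of rank $k\ge2$ is selected exactly when it has weight $1$, all higher-ranked bidders have weight $z$, and $zv_1<v_k$. Put $h=v_3/v_2$, where $v_3=0$ if $n=2$. Then

$$
x_k=2^{-k}\,\frac{v_k}{v_1}\quad(k\ge2),\qquad x_1\ge1-\frac{s(1+h)}4\ge\frac12 .
$$

With $\gamma=(1+2h-2h^2)/8\in[1/8,\,3/16]$, set

$$
y_1=\frac{15}{32}-\frac{\gamma s^2}2,\qquad y_2=\frac{v_3}{8v_1}=\frac{hs}8,\qquad y_k=0\quad(k\ge3).
$$

These satisfy $0\le y_k\le x_k$.

For monotonicity, fix a bidder whose two highest rival values are $a\ge b$. Its $y$ is $0$ while it ranks third or lower, and is $b/(8a)\le1/8$ while it ranks second. Once it ranks first, $\gamma$ is fixed by $b/a$, and its $y$ is at least $3/8$ and nondecreasing.

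The second bidder's Myerson payment is $q_2=v_3y_2=v_2h^2s/8$. The integral of the first bidder's $y$ over $[0,v_1]$ is

$$
\frac{h(1-h)}8\,v_2+\frac{15}{32}(v_1-v_2)-\frac\gamma2\,v_2(1-s).
$$

Since $\gamma/2-h(1-h)/8=1/16$, this gives $q_1=v_2(\rho-\gamma s)$. Hence

$$
q=v_2(\rho-\beta s),\qquad\text{where }\ \beta=\gamma-\frac{h^2}8=\frac{(1-h)(1+3h)}8 .
$$

We check (3) by rank.

*Rank $k\ge3$.* Since $0\le\beta\le(1-h)/2\le\rho(1-h)$, we have $q\ge\rho hv_2=\rho v_3\ge\rho v_k$.

*Rank 2.* Direct substitution gives

$$
x_2-y_2+\frac q{v_2}-\rho=\frac s8\,(1-3h+3h^2)\ge0 .
$$

*Rank 1.* Substitution gives

$$
x_1-y_1+\frac q{v_1}-\rho\ge s\Big(\rho-\frac{1+h}4-s\,\frac{1+2h-4h^2}{16}\Big).
$$

Here $\rho-(1+h)/4\ge(1-h)/4\ge0$. Moreover, $(1-h)/4\ge(1+2h-4h^2)/16$, because $4h^2-6h+3>0$. As $0\le s\le1$, the right side is nonnegative.

Lemma 4.1 now gives both claims. ∎
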